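# How Much Bandwidth Does a One-Round MST Need If Any Node May Output the Edges?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one-round algorithms for the minimum spanning tree (MST) problem in the unicast congested clique when a tree edge may be output by *any* node. For weights in $\{1,\dots,W\}$, shared randomness, and error probability at most $1/n$, we determine the optimal link bandwidth up to polylogarithmic factors for all $W\le n^{5/2}$. It is polylogarithmic for $W\le n$, grows as $\sqrt{W/n}$ for $n\le W\le n^2$, and stays at $\sqrt n$ for $n^2\le W\le n^{5/2}$. For every polynomial weight range, polynomially sublinear bandwidth suffices in one round, and $O(\log^3 n)$ bits suffice in two. The only earlier lower bound that we know of is $\Omega(\log^3 n)$; it tolerates constant error, but requires every tree edge to be output by one of its endpoints.

## 1 Introduction

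We consider the link bandwidth needed to compute an MST in a single round of the *unicast congested clique* [8]. There are $n$ nodes with IDs $[n]=\{1,\dots,n\}$, one for each vertex of a connected input graph $G$ with edge weights in $[W]$. A node initially knows $n$, $W$, its own ID, the IDs of its neighbors, and the weights of its incident edges. All nodes have access to shared randomness. In a round, every node sends a separate $L$-bit message to every other node, and we call $L\ge1$ the *bandwidth*.

At the end, each node outputs a set of edges, and the algorithm succeeds if the union of these sets is an MST. Under *endpoint output*, a node may only list edges incident to itself. Under *free output*, which is our subject, it may list any edges. Free output lets an algorithm divide the work among $n$ receivers, each of which sees different messages. We ask how much this division of labor can achieve.

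Throughout, $n$ is sufficiently large, $\log$ and mutual information are in base 2, and $\tilde O,\tilde\Theta$ hide factors polylogarithmic in $n$.

## 2 Our Contributions and Related Work

With $O(\log n)$ bandwidth, the round complexity of MST was lowered from $O(\log\log n)$ [8] to $O(\log\log\log n)$ [6], then to $O(\log^*n)$ [5], and finally to $O(1)$ [7, 11]. Robinson [12] proved that one-round algorithms with endpoint output and error $1/4$ need $\Omega(\log^3 n)$ bandwidth, even with only two distinct weights. He also noted that it was not known whether the multi-round algorithms could be compressed into one round with $o(n)$ bandwidth.

His proof lets a referee simulate the two endpoints of a single edge and then applies Yu's sketching lower bound for connectivity [16]. Under free output, there is no fixed pair of nodes to simulate. We show that the complexity in this setting is governed by the range of the weights.

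> **Theorem 1.** The smallest bandwidth with which a one-round algorithm with free output computes an MST with error probability at most $1/n$ is
> $$\begin{cases}\tilde\Theta(1)&\text{if } W\le n,\\[2pt] \tilde\Theta\big(\sqrt{W/n}\big)&\text{if } n\le W\le n^2,\\[2pt] \tilde\Theta\big(\sqrt n\big)&\text{if } n^2\le W\le n^{5/2}.\end{cases}$$

The value $W=n^2$ is of particular interest, since it allows every ordering of the edges to be expressed. Theorem 1 follows from the next two results, taking $D=2$ and $D=3$ in the first.

> **Theorem 2.** Let $D\ge2$ be a constant integer and $W\le\mathrm{poly}(n)$. There is a one-round MST algorithm with free output, error probability at most $1/n$, and bandwidth
> $$O\Big(\max\big\{(W/n)^{1/D},\ n^{1-1/(D-1)},\ \log n\big\}\cdot\log^4 n\Big).$$
> In particular, bandwidth $\tilde O(n^{1-1/D})$ suffices for $W\le n^D$.

> **Theorem 3.** Every one-round MST algorithm with free output and error probability at most $1/n$ has bandwidth $\Omega\big(\min\{\sqrt{W/n},\ \sqrt n/\log n\}\big)$.

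To our knowledge, Theorem 3 is the first MST lower bound in this model that makes no assumption about who outputs an edge. It is specific to one round. Already the second round reduces the bandwidth exponentially, which bears on the round–bandwidth tradeoff in Open Problem 1 of [12].

> **Theorem 4.** For $W\le\mathrm{poly}(n)$, there is a two-round MST algorithm with free output, error probability at most $1/n$, and bandwidth $O(\log^3 n)$.

One of our lemmas also answers Open Problem 2 of [12] for algorithms that succeed with high probability.

> **Theorem 5.** Suppose that, with probability at least $1-1/n$, some node must announce whether an arbitrary unweighted input graph is connected and no node may announce the wrong answer. The optimal one-round bandwidth for this task is $\Theta(\log^3 n)$.

Our algorithms use the graph sketches of Ahn, Guha, and McGregor [2]. Hegeman et al. [6] introduced the idea of putting a node in charge of a range of edges and sending it sketches of all lighter edges. They first sort the edges, which takes additional rounds. Theorem 4 is a two-round implementation of their idea using random relays [15]. Theorem 2 has no time to sort and instead assigns weights to nodes obliviously.

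Lower bounds for many rounds of the unicast model would imply circuit lower bounds [4]. More is known for a single referee. There, spanning forest and connectivity need $\Theta(\log^3 n)$ bits [10, 16], and polynomial bounds are known for maximal matching and MIS [3] and for connectivity with exponentially small error [13].

From this line of work we borrow the test edge $\{a,b\}$ of [12], and the device of Nelson and Yu [10] in which many nodes share a few neighbors whose messages are too short to describe them. We also use the standard chain-rule argument for augmented indexing, a problem that goes back to [9]. In [10], each of the many nodes additionally has its own private neighbors. We need nearly linear degrees, which leaves no room for private neighbors, and Section 4.3 develops a way to do without them. Its matrix concentration step was inspired by Aaronson's generalization bound for learning quantum states [1].

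## 3 Proof of Theorem 2

We use the following Chernoff bounds. If $S$ is a sum of independent $[0,1]$-valued variables with $\mathbb E S=\mu$, then $\Pr[S\ge x]\le2^{-x}$ for $x\ge6\mu$, and $\Pr[S\le\mu/2]\le e^{-\mu/8}$.

**Lemma 1** ([2]; see [10, Appendix A]). *Using shared randomness, each node of an $n$-node graph can compute an $O(\log^3 n)$-bit sketch of its neighborhood such that a spanning forest can be decoded from the $n$ sketches with probability at least $1-n^{-5}$.*

Let $G_x$ be the subgraph of edges of weight at most $x$. There are at most $n^2$ distinct graphs $G_x$. So, except with probability $n^{-3}$, the sketches of every $G_x$ decode to a spanning forest $F_x$.

Every weight $w$ will have one *owner*, which receives the sketches of $G_{w-1}$ and $G_w$. The owner outputs a maximal set $E_w\subseteq F_w\setminus F_{w-1}$ such that $F_{w-1}\cup E_w$ is acyclic. These edges join different components of $G_{w-1}$ and hence have weight $w$. By induction, $\bigcup_{w\le x}E_w$ is a spanning forest of $G_x$ for every $x$. Thus the outputs form a run of Kruskal's algorithm.

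A sender need not transmit one sketch per weight. It sends each receiver one sketch for every *distinct neighborhood* that this receiver needs, together with the interval of values $x$ for which that sketch is valid. It remains to choose the owners so that the number of these neighborhoods is small.

**Choosing the owners.** Let $t=\lfloor n^{1/(D-1)}\rfloor$, and let $B$ be the least integer satisfying
$$B^Dt^{D-1}\ge W,\qquad B\ge n/t,\qquad B\ge\log n .$$
Up to a constant factor, $B$ is the maximum that appears in Theorem 2.

Form a tree of depth $D$ whose leaves are the weights $1,\dots,B^Dt^{D-1}$ in order. We call its internal vertices *cells* and identify them with intervals of weights. Cells of depth less than $D-1$ have $Bt$ children, and cells of depth $D-1$ have $B$ children.

Using shared randomness, give every cell other than the root an independent uniform label in $[t]$. Identify $[t]^{D-1}$ with $t^{D-1}\le n$ of the nodes. The owner of $w$ is the sequence of labels on the path from the root to $w$.

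**Lemma 2.** *With probability at least $1-n^{-2}$, every link carries $O(B\log n)$ sketches.*

*Proof.* Let $\kappa$ be a sufficiently large constant. A cell of depth less than $D-1$ has $B$ children with a given label in expectation, and it has more than $\kappa B$ with probability at most $n^{-\kappa}$. There are polynomially many cells and labels, so with probability at least $1-n^{-3}$ this never happens.

Fix a sender $v$ and a receiver $r=(r_1,\dots,r_{D-1})$. For a cell $J$, let $e_J$ be the number of edges of $v$ with weight in $J$. Charge each weight owned by $r$ to the deepest cell $J$ that contains it and has $e_J\ge1$. Such a cell exists because $G$ is connected. We bound the number of neighborhoods needed for the weights charged to $J$ in two ways.

- It is at most $e_J+1$, since the neighborhood of $v$ changes at most $e_J$ times within $J$.
- It is at most $\kappa B$. If $J$ has depth $D-1$, only $B+1$ values of $x$ are involved. If $J$ has depth $i<D-1$, the charged weights lie in children that have label $r_{i+1}$ and contain no edge weight of $v$. Each such child needs a single neighborhood.

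The link therefore carries at most $\kappa\sum_J\min\{e_J,B\}$ sketches, where $J$ ranges over the root and, for each $i\in[D-1]$, the cells of depth $i$ with label $r_i$.

The root contributes at most $B$ to the sum. The contribution of depth $i$ is a sum of independent $[0,B]$-valued variables with mean at most $n/t\le B$. It exceeds $\kappa B\log n$ with probability at most $n^{-\kappa}$. A union bound over $v$, $r$, and $i$ proves the lemma. ∎

Truncating any message that exceeds this budget gives worst-case bandwidth $O(B\log^4n)$ and error probability at most $1/n$. This proves Theorem 2.

## 4 Proof of Theorem 3

Our hard graph has an edge $\{a,b\}$ whose weight encodes two random numbers $\alpha,\beta\in[d]$, where $d=\Theta(\min\{\sqrt W,n/\log n\})$. A node can safely output $\{a,b\}$ only if it has ruled out every lighter edge across a certain cut. We show that a given receiver can do so for only $O(L)$ values of $\alpha$ and, for each of them, only $O(L)$ values of $\beta$. Since the $n$ receivers must cover most of the $d^2$ pairs, this yields $nL^2=\Omega(d^2)$.

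### 4.1 Blocks

Let $1\le d\le N$. A *block* consists of $N$ nodes called *rows* and $5N$ nodes called *columns*, all with fixed IDs. Each node lies on *side* $a$ or side $b$, and each edge has a *level* in $[d]$. A block with *threshold* $\tau\in[d]$ is sampled as follows.

1. Choose a uniformly random *layout* $\Lambda=(h,U_a,U_b)$. Here $h=(h_\tau,\dots,h_d)$ is a sequence of distinct columns called *hubs*, and the *pools* $U_a,U_b$ are disjoint sets of $2N$ non-hub columns each.
2. Choose a uniformly random row $v^*$. Side $a$ is $\{v^*\}\cup U_a$, and all other nodes are on side $b$.
3. Independently, each row $v$ draws a uniform string $X_v\in\{0,1\}^d$ and a uniform sequence $p_v$ of $\tau-1$ distinct columns, its *decoys*, from the pool on its own side.
4. For each $j$ with $X_{v,j}=1$, row $v$ gets an edge of level $j$. It leads to $p_{v,j}$ if $j<\tau$, and to $h_j$ if $j\ge\tau$.

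The *secret* of the block is the bit $\sigma=X_{v^*,\tau}$.

**Observation 1.** *Some edge of level at most $\tau$ joins the two sides if and only if $\sigma=1$.*

An *$\ell$-bit scheme* gives each node of the block a deterministic function that maps its side and its incident edges, with their levels, to an $\ell$-bit message. These functions do not depend on $\tau$. The *transcript* consists of the sides and the messages of all nodes.

Let $\Delta(\tau)$ be the total variation distance between the distributions of the transcript given $\sigma=0$ and given $\sigma=1$. The best probability of guessing $\sigma$ from $\tau$ and the transcript is then $(1+\Delta(\tau))/2$. We say that the scheme *exposes* $\tau$ if $\Delta(\tau)>1/4$.

**Lemma 3.** *Let $k=256\ell$. If $k\le2^{-12}\sqrt N$, then every $\ell$-bit scheme exposes fewer than $k$ thresholds.*

We prove Lemma 3 in Section 4.3. The next lemma says that a receiver who is unsure about many independent blocks can rarely certify all of them.

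**Lemma 4.** *For $i\in[m]$, let $P_i$ and $Q_i$ be distributions on a finite set, and suppose that their total variation distance is at most $3/4$ for at least $m/8$ indices. Let $P=P_1\times\dots\times P_m$. Let $Q$ be the mixture obtained by replacing $P_i$ with $Q_i$ for one uniformly random $i$. Then every event $\mathcal E$ satisfies*
$$P(\mathcal E)\le2^{10}\,Q(\mathcal E)+e^{-m/512}.$$

*Proof.* Call a coordinate $y_i$ *plausible* if $Q_i(y_i)\ge P_i(y_i)/8$. For each of the promised indices,
$$\tfrac14\le\sum_{y_i}\min\{P_i(y_i),Q_i(y_i)\}\le P_i(\text{plausible})+\tfrac18 .$$
So under $P$ the expected number of plausible coordinates is at least $m/64$. Except with probability $e^{-m/512}$, there are at least $m/128$ of them. Every such outcome $y$ has $Q(y)\ge\frac1m\cdot\frac m{128}\cdot\frac18P(y)=2^{-10}P(y)$. ∎

### 4.2 The lower bound graph

The theorem is trivial for $W\le n$, so assume $W>n$. Set
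$$m=2\lceil512\ln n\rceil,\qquad N=\Big\lfloor\frac{n-2}{6m}\Big\rfloor,\qquad d=\min\big\{N,\lfloor\sqrt W/3\rfloor\big\}.$$
The graph has two special nodes $a$ and $b$ with fixed IDs, and $m$ blocks, each on $6N$ consecutive IDs. Any remaining nodes are placed on side $b$. Every node other than $a$ and $b$ is joined to the special node of its side by an edge of weight 1.

For $i,j\in[d]$, let $\omega(i,j)=2(id+j)$. These even numbers increase in lexicographic order and lie strictly between 1 and $W$. Draw $(\alpha,\beta)\in[d]^2$ uniformly, and add the edge $\{a,b\}$ with weight $\omega(\alpha,\beta)+1$. There are two kinds of blocks.

- Half of the blocks are *coarse*. Their threshold is $\alpha$, and level $j$ has weight $\omega(j,1)$.
- The other half are *fine*. Their threshold is $\beta$, and level $j$ has weight $\omega(\alpha,j)$.

In both kinds, an edge is lighter than $\{a,b\}$ if its level is at most the threshold, and heavier otherwise.

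In the distribution $\mathcal P$, the blocks are sampled independently given $(\alpha,\beta)$, each conditioned on having secret 0. The distribution $\mathcal Q$ is the same, except that one uniformly random block is conditioned on having secret 1. An MST consists of the two stars of weight-1 edges and a lightest edge between them. Hence Observation 1 gives the following.

**Observation 2.** *Under $\mathcal P$, every MST contains $\{a,b\}$. Under $\mathcal Q$, no MST does.*

Consider an algorithm with bandwidth $L$ and error probability at most $1/n$. Partition the nodes into $\lceil n/g\rceil$ *groups* of at most $g=2^{12}$ consecutive IDs. Put $\ell=gL$ and $k=256\ell$. If $k>2^{-12}\sqrt N$, then $L=\Omega(\sqrt{n/\log n})$ and we are done. So we may assume that Lemma 3 applies.

Fix the random bits of the algorithm and a group $\Gamma$, which meets at most two blocks. For each block $i$ disjoint from $\Gamma$, the messages that its nodes send to $\Gamma$ form an $\ell$-bit scheme, and we let $y_i$ be its transcript. For a block that meets $\Gamma$, let $y_i$ be the entire block.

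The output of $\Gamma$ is a function of $(\alpha,\beta,y_1,\dots,y_m)$. Indeed, the inputs of all nodes outside the blocks, including $a$ and $b$, are determined by $(\alpha,\beta)$ and the sides.

Call $(\alpha,\beta)$ *lucky* if, among the blocks disjoint from $\Gamma$, at least $m/4$ coarse blocks expose $\alpha$ and at least $m/4$ fine blocks expose $\beta$. The scheme of a coarse block does not depend on $(\alpha,\beta)$. By Lemma 3, at most $\frac{(m/2)k}{m/4}=2k$ values of $\alpha$ meet the first condition. The scheme of a fine block depends only on $\alpha$. So for each $\alpha$, at most $2k$ values of $\beta$ meet the second. Hence $(\alpha,\beta)$ is lucky with probability at most $4k^2/d^2$.

If $(\alpha,\beta)$ is not lucky, then at least $m/4-2\ge m/8$ blocks disjoint from $\Gamma$ do not expose their threshold. In this case Lemma 4 applies to the conditional distributions of $(y_1,\dots,y_m)$ under $\mathcal P$ and $\mathcal Q$.

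Let $\mathcal E_\Gamma$ be the event that a node of $\Gamma$ outputs $\{a,b\}$. Averaging over $(\alpha,\beta)$ and then over the random bits, we obtain
$$\Pr_{\mathcal P}[\mathcal E_\Gamma]\le2^{10}\Pr_{\mathcal Q}[\mathcal E_\Gamma]+\frac1{n^2}+\frac{4k^2}{d^2}.$$
By Observation 2, we have $\Pr_{\mathcal Q}[\mathcal E_\Gamma]\le1/n$ for every group, whereas $\sum_\Gamma\Pr_{\mathcal P}[\mathcal E_\Gamma]\ge1-1/n$. Summing over the groups gives
$$1-\frac1n\le\frac14+o(1)+\Big\lceil\frac ng\Big\rceil\frac{4k^2}{d^2}.$$
Therefore $L=\Omega(d/\sqrt n)$, which is the bound of Theorem 3.

### 4.3 Proof of Lemma 3

Let $T\subseteq[d]$ be any set of $k$ thresholds. We show that some $\tau\in T$ is not exposed.

The messages of the hubs cannot simply be ignored. Combined with those of the other rows, they can reveal a checksum of the edges of $v^*$. We will show that almost everything learned in this way can be replaced by one additional, fictitious message of $v^*$. We then arrange for the real and the fictitious message to be computed from data whose distribution does not depend on $\tau$.

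**Notation.** Fix $\tau\in T$, and let $T^+=\{j\in T:j\ge\tau\}$ and $T^-=T\setminus T^+$. Split the data of each row $v$ into its *hidden string* $Z_v$ and its *context* $\xi_v$:
$$Z_v=(X_{v,j})_{j\in T^+}\in\mathcal Z=\{0,1\}^{T^+},\qquad \xi_v=\big(p_v,(X_{v,j})_{j\notin T^+}\big).$$
Write $f^a_v(h,\xi_v,Z_v)$ and $f^b_v(h,\xi_v,Z_v)$ for the message of row $v$ when it is on side $a$ and on side $b$, respectively. These are defined for every context whose decoys are distinct non-hub columns. For $v\ne v^*$, let $M_v=f_v^b(h,\xi_v,Z_v)$. For $v^*$, we drop the subscript and write $X,Z,p,\xi$, and $M=f^a_{v^*}(h,\xi,Z)$.

Let $A$ be the messages of the hubs $h_j$ with $j\in T^+$. This string has at most $k\ell$ bits and is a function of $h$ and the hidden strings. Put
$$\Lambda^*=(\Lambda,v^*),\qquad E=\big(A,(\xi_v,M_v)_{v\ne v^*}\big).$$
The inputs of all other columns are determined by $\Lambda^*$ and the contexts. So the transcript is a function of $(\Lambda^*,E,\xi,M)$.

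We now define two fictitious contexts for $v^*$. Draw a fresh uniform sequence $q$ of $\tau-1$ distinct columns of $U_b$. Let $\bar X_j=X_j$ for $j\in T$, and $\bar X_j=1-X_j$ for $j\notin T$.

- The context $\zeta'$ is $\big(q,(\bar X_j)_{j\notin T^+}\big)$.
- The context $\zeta$ is obtained from $\zeta'$ by replacing $q_j$ with $p_j$ for every $j\in T^-$.

By construction,
$$(\xi,q)\text{ is independent of }(E,Z)\text{ given }\Lambda^*.\tag{1}$$

Let $\lambda\in\mathbb R^{\mathcal Z}$ be the conditional distribution of $Z$ given $(\Lambda^*,E)$. Its entrywise square root $\phi=\sqrt\lambda$ is a unit vector. For a context $\eta$, let $\Pi_\eta$ be the operator on $\mathbb R^{\mathcal Z}$ that averages a vector over each fiber of the map $z\mapsto f^b_{v^*}(h,\eta,z)$. It is the orthogonal projection onto the vectors that are constant on these fibers. We write $\|\cdot\|$ for both the Euclidean norm and the operator norm.

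The first claim says that $E$ reveals little about $Z$ beyond what an ordinary side-$b$ message would.

**Claim 1.** $\mathbb E\,\|\phi-\Pi_{\zeta'}\phi\|^2\le k\ell/N$.

*Proof.* Imagine that $v^*$ is on side $b$ with context $\zeta'$, so that it sends $M'=f^b_{v^*}(h,\zeta',Z)$. This does not affect $A$. Given $\Lambda$, the pairs of context and hidden string of all $N$ rows are now i.i.d. and independent of $v^*$.

Let $O$ list the contexts and messages of all rows in this experiment. The hidden strings remain independent given $(\Lambda,O)$. Superadditivity of mutual information for independent variables gives
$$I(A;Z\mid\Lambda^*,O)=\frac1N\sum_vI(A;Z_v\mid\Lambda,O)\le\frac1N\,I\big(A;(Z_v)_v\mid\Lambda,O\big)\le\frac{k\ell}N .$$
The contexts and messages of the other rows are independent of $(Z,\zeta')$ given $\Lambda^*$. Hence the left-hand side equals $I(E;Z\mid\Lambda^*,\zeta',M')$.

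Let $F$ be the fiber specified by $M'$. Given $(\Lambda^*,\zeta',M')$, a string $z\in F$ has probability $1/|F|$. If $E$ is also given, then by (1) it has probability $\lambda(z)/\lambda(F)$. The ratio of the latter to the former is $\lambda(z)/(\Pi_{\zeta'}\lambda)(z)$, so
$$I(E;Z\mid\Lambda^*,\zeta',M')=\mathbb E\,\mathrm{KL}(\lambda\,\Vert\,\Pi_{\zeta'}\lambda).$$
Finally, $\sqrt{\Pi_{\zeta'}\lambda}$ is constant on the fibers. The standard comparison between Hellinger distance and divergence therefore gives
$$\|\phi-\Pi_{\zeta'}\phi\|^2\le\big\|\sqrt\lambda-\sqrt{\Pi_{\zeta'}\lambda}\big\|^2\le\mathrm{KL}(\lambda\,\Vert\,\Pi_{\zeta'}\lambda).\qquad∎$$

Next we replace $\zeta'$ by $\zeta$. The vector $\phi$ depends on the pools, but its dimension is too small for it to tell which pool $|T^-|$ random decoys came from. We use the matrix Khintchine inequality [14, Theorem 4.1.1]: for fixed real symmetric $r\times r$ matrices $S_i$ and independent uniform signs $\varepsilon_i$,
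$$\mathbb E\,\Big\|\sum_i\varepsilon_iS_i\Big\|\le\Big(2\ln(2r)\,\Big\|\sum_iS_i^2\Big\|\Big)^{1/2}.\tag2$$

**Claim 2.** $\mathbb E\,\|\phi-\Pi_\zeta\phi\|^2\le k\ell/N+3k/\sqrt N\le2^{-10}$.

*Proof.* The second inequality follows from $\ell\le k\le2^{-12}\sqrt N$. For the first, note that $\|\phi-\Pi\phi\|^2=1-\langle\phi,\Pi\phi\rangle$ for every orthogonal projection $\Pi$. By Claim 1, it suffices to show
$$\mathbb E\,\langle\phi,(\Pi_{\zeta'}-\Pi_\zeta)\phi\rangle\le3k/\sqrt N.\tag3$$

Let
$$K=\big(v^*,\,h,\,(X_j)_{j\notin T^+},\,(q_j)_{j<\tau,\,j\notin T}\big),\qquad u=(p_j)_{j\in T^-},\qquad u'=(q_j)_{j\in T^-}.$$
Once $K$ is fixed, we have $\Pi_\zeta=\Pi(u)$ and $\Pi_{\zeta'}=\Pi(u')$ for one and the same function $\Pi(\cdot)$, which does not depend on the pools.

Given $(K,\Lambda)$, the tuple $u$ is uniform among the tuples of distinct elements of $U_a$. Likewise, $u'$ is uniform among those of the set $U_b'$ of columns of $U_b$ that do not occur in $K$. By (1), both tuples are conditionally independent of $E$, and hence of $\phi$. So the left-hand side of (3) is at most
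$$\mathbb E\,\big\|\,\mathbb E[\Pi(u')-\Pi(u)\mid K,\Lambda]\,\big\|.\tag4$$

Both $U_a$ and $U'_b$ have at least $N$ elements. Let $s=\lfloor N/k\rfloor\ge N/(2k)$. Draw uniformly $s$ pairwise disjoint tuples $u_1,\dots,u_s$ of this kind from $U_a$, and likewise $u_1',\dots,u_s'$ from $U_b'$. Given $(K,\Lambda)$, each $u_i$ is distributed as $u$, and each $u'_i$ as $u'$. By Jensen's inequality, (4) is at most
$$\frac1s\,\mathbb E\,\Big\|\sum_{i=1}^s\big(\Pi(u'_i)-\Pi(u_i)\big)\Big\|.$$

Now condition on $K$ alone. The experiment is invariant under all permutations of the columns that fix those occurring in $K$. Hence the concatenation of the $2s$ tuples is a uniform sequence of distinct columns outside $K$. In particular, exchanging $u_i$ with $u_i'$ preserves its distribution, so we may multiply the summands by independent uniform signs.

Each summand is a difference of two orthogonal projections and has norm at most 1. Applying (2) with $r\le2^k$ bounds the last display by $\sqrt{2(k+1)\ln2/s}\le3k/\sqrt N$. ∎

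Define the fictitious message $\tilde M=f^b_{v^*}(h,\zeta,Z)$, and let $Y=(\Lambda^*,\xi,q,M,\tilde M)$. Write $I_\tau=I(\sigma;Y)$.

**Claim 3.** $\Delta(\tau)\le\sqrt{2I_\tau}+1/8$.

*Proof.* By (1), $Z$ has distribution $\lambda$ given $(\Lambda^*,E,\xi,q)$. Consider a modified experiment that keeps these four variables, draws $Z$ from $\Pi_\zeta\lambda$ instead, and computes $\sigma$, $M$, and $\tilde M$ from the new $Z$.

We first compare the two experiments. The entrywise square $\psi=(\Pi_\zeta\phi)^2$ is fixed by $\Pi_\zeta$, and averaging does not increase the $\ell_1$ norm. By Cauchy–Schwarz,
$$\|\lambda-\Pi_\zeta\lambda\|_1\le2\|\lambda-\psi\|_1\le2\,\|\phi-\Pi_\zeta\phi\|\,\|\phi+\Pi_\zeta\phi\|\le4\,\|\phi-\Pi_\zeta\phi\| .$$
By Claim 2, the total variation distance between the experiments is thus at most $2\sqrt{2^{-10}}=1/16$.

The modified experiment has two useful properties.

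- The pair $(Y,Z)$ has its original distribution. Indeed, $\mathbb E[\lambda\mid\Lambda^*,\xi,q]$ is the uniform distribution, which $\Pi_\zeta$ preserves.
- Given $(Y,E)$, the string $Z$ is uniform among the strings consistent with $M$ and $\tilde M$, because $\Pi_\zeta\lambda$ is constant on the fiber specified by $\tilde M$. So $Z$ is independent of $E$ given $Y$.

By Pinsker's inequality, $\sigma$ can therefore be guessed from $(Y,E)$ with probability at most $\frac12+\sqrt{I_\tau/2}$ in the modified experiment. In the original experiment, the transcript is a function of $(Y,E)$. Hence
$$\frac{1+\Delta(\tau)}2\le\frac12+\sqrt{I_\tau/2}+\frac1{16}.\qquad∎$$

The last claim is the reason for complementing the bits outside $T$. At those levels, the real and the fictitious neighborhood never both have an edge, so comparing them does not reveal where the decoys end.

**Claim 4.** $\sum_{\tau\in T}I_\tau\le2\ell$.

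*Proof.* Define a sequence $c=(c_1,\dots,c_d)$ of columns by
$$c_j=\begin{cases}h_j&\text{if } j\ge\tau,\\ p_j&\text{if } j<\tau\text{ and }(j\in T\text{ or }X_j=1),\\ q_j&\text{otherwise.}\end{cases}$$
Its entries are distinct. By symmetry among the columns, $c$ is a uniform sequence of distinct columns given $(v^*,X)$. So the distribution of $(v^*,X,c)$ does not depend on $\tau$.

The message $M$ is what $v^*$ sends on side $a$ when it has a level-$j$ edge to $c_j$ for exactly those $j$ with $X_j=1$. The message $\tilde M$ is what it sends on side $b$ when it has these edges for exactly those $j$ with $\bar X_j=1$. Thus $(M,\tilde M)=\Phi(v^*,X,c)$ for a function $\Phi$ that depends on $T$ but not on $\tau$.

The string $Z$ is uniform and independent of $(\Lambda^*,\xi,q)$. The latter variables determine $S=(v^*,c,(X_j)_{j\notin T^+})$, and $\Phi$ is a function of $(S,Z)$. Hence the conditional distribution of $Z$ given $Y$ depends only on $(S,\Phi)$, and
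$$I_\tau=I\big(X_\tau;\Phi\ \big|\ v^*,c,(X_j)_{j\notin T},(X_j)_{j\in T,\,j<\tau}\big).$$
All these terms refer to the same distribution. By the chain rule, their sum over $\tau\in T$ is at most $H(\Phi)\le2\ell$. ∎

By Claim 4, some $\tau\in T$ has $I_\tau\le2\ell/k=1/128$. Claim 3 then gives $\Delta(\tau)\le1/4$. This completes the proof of Lemma 3, and with it that of Theorem 3.

## 5 Proofs of Theorems 4 and 5

**Proof of Theorem 4.** Order the edges by weight, breaking ties by IDs. Each edge is handled by its endpoint with the smaller ID.

In round 1, every edge is sent, with its weight, to an independent uniformly random *relay*. Independently, every edge becomes a *splitter* with probability $1/n$, in which case it is also sent to all nodes. Each splitter begins a new *segment* of the order. By Chernoff and union bounds, the following hold with probability $1-O(n^{-2})$: every link carries $O(\log n)$ edges, there are at most $n$ segments, and every segment has $O(n\log n)$ edges.

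In round 2, all nodes know the splitters. The relays forward the edges of segment $r$ to node $r$. Since the relays were chosen independently of the splitters, every link again carries $O(\log n)$ edges with probability $1-O(n^{-2})$. In addition, every node sends node $r$ the sketch of its neighborhood in the graph of all edges that precede segment $r$.

By Lemma 1, node $r$ learns the components of that graph. It continues Kruskal's algorithm on its own segment and outputs the edges it accepts. The bandwidth is $O(\log^3n)$, and the total error probability is $O(n^{-2})$. ∎

**Proof of Theorem 5.** For the upper bound, all nodes send the sketches of Lemma 1 to node 1.

For the lower bound, we use Theorem 1 of Yu [16]. It states that a referee who receives one message from each node of an $n'$-node graph needs messages of $\Omega(\log^3n')$ bits to decide connectivity with probability $3/4$, even with shared randomness.

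Let $m$, $g$, and the groups be as in Section 4.2, and let $n'=\lfloor(n-1)/m\rfloor$. Suppose that $L\le\epsilon\log^3n$ for a sufficiently small constant $\epsilon>0$. By Yu's theorem and the minimax principle, there is a distribution $\mu$ on $n'$-node graphs on which every deterministic protocol with $gL$-bit messages errs with probability greater than $1/4$.

Fix any such message functions. Let $P'$ and $Q'$ be the distributions of the messages under $\mu$, conditioned on the graph being connected and disconnected, respectively. The best referee errs with probability at most $\sum_y\min\{P'(y),Q'(y)\}$. Hence the total variation distance between $P'$ and $Q'$ is less than $3/4$.

Place $m$ independent graphs on disjoint ranges of $n'$ consecutive IDs below $n$. Join node $n$ to the first node of each range and to all leftover nodes. The result is connected if and only if all $m$ graphs are. Under $\mathcal P$, each graph is drawn from $\mu$ conditioned on being connected. Under $\mathcal Q$, one uniformly random graph is conditioned on being disconnected instead.

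Fix the random bits and a group $\Gamma$. Let $y_i$ be the $i$-th graph if it meets $\Gamma$, and otherwise the messages that its nodes send to $\Gamma$. These variables determine the output of $\Gamma$, and the distance bound holds for all but two of them. By Lemma 4 and averaging over the random bits, a node of $\Gamma$ announces "connected" under $\mathcal P$ with probability at most $2^{10}/n+n^{-2}$. Summing over the groups gives $1-1/n\le1/4+o(1)$, a contradiction. ∎

## 6 Discussion and Open Problems

Free output is substantially more powerful than endpoint output, as a single block shows. Attach it to $a$ and $b$ as in Section 4.2, with $N=\lfloor(n-2)/6\rfloor$, $d=\lfloor\sqrt n\rfloor$, and a uniform threshold $\tau$. Give level $j$ the weight $2j$, and give $\{a,b\}$ the weight $2\tau+1$. Under endpoint output with error $1/4$, some choice of the random bits turns the messages to $a$ and $b$ into a $2L$-bit scheme with $\mathbb E_\tau\Delta(\tau)\ge1/2$. This scheme exposes at least $d/3$ thresholds, so Lemma 3 forces $L=\Omega(\sqrt n)$. For the same weights, Theorem 2 achieves polylogarithmic bandwidth with free output.

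Our bounds no longer match for $W>n^{5/2}$. The obstacle in the lower bound is the condition $\ell=O(\sqrt N)$ of Lemma 3, which is needed to make the bounds of Claims 1 and 2 small.

**Open Problem 1.** Is the optimal one-round bandwidth with free output $\tilde\Theta(n^{1-1/D})$ for $W=n^D$ and every constant integer $D\ge3$?

The lower bounds in Theorems 3 and 5 add up error probabilities over $\Theta(n)$ groups of receivers, which is why they assume error at most $1/n$. With constant error, the mistakes of all receivers might concentrate on one common event, and our argument does not exclude this.

**Open Problem 2.** Do Theorems 3 and 5 remain true for constant error probability?
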